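# Lossless Subsampling for a Rare Component in Gaussian Mixture Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how small a subsample can be if it is to keep all the information about a rare, unlabeled component of a Gaussian mixture regression. We consider normal covariates, a known number of distinct components, and one component whose weight $p$ vanishes as a power of the sample size $n$. The answer depends on an explicit tail index $\alpha>1$ of a density ratio. We assume that $\alpha$ is finite and that $np^{\min(\alpha,2)}$ grows polynomially, and we give sizes up to factors $p^{o(1)}$. If $\alpha<2$, the critical subsample size is $np^{\alpha}$, which is less than the number $np$ of members of the component. Above this size, a two-step algorithm estimates the rare component with the same asymptotic error as the constrained full-data maximum likelihood estimator. Its pilot fits only the common components. Below this size, no sequential subsampling scheme attains the full-data rate. The inverse probability weighted estimator, judged by its sandwich variance, needs $np^{2-\alpha}$ points even with optimal probabilities. If $\alpha>2$, every polynomial reduction of the data by a sequential scheme slows the rate, and we find the best rate that remains.

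**Keywords** *conditional likelihood; massive data; minimax rate; phase transition; rare events*

## 1 Introduction

Finite mixtures of regressions describe populations whose unobserved groups follow different linear relationships (McLachlan and Peel, 2004). Massive data make it possible to study a group that forms only a tiny part of the population. Such a group is also expensive to fit, because the EM algorithm becomes slow when a mixing weight is close to zero (Li et al., 2024).

Subsampling reduces this cost. Following Wang et al. (2018), Lee et al. (2023) derived optimal probabilities for an inverse probability weighted estimator in Gaussian mixture regression. They kept the mixing weights fixed and proposed unweighted estimation as a topic for further work. For rare groups that are *observed*, the effect of subsampling is well understood. Wang (2020) and Wang et al. (2021) showed for binary responses that nothing is lost when all cases and a much larger number of controls are kept, and that there is a loss when the two numbers are comparable. The critical size is therefore $np$, for weighted and likelihood estimators alike. Keret and Gorfine (2023) studied rare events in Cox regression, and Dong et al. (2026) studied rare binary covariates. All these designs identify the rare observations before sampling. In a mixture this cannot be done, since the labels are latent and most members of the rare group may look like everyone else.

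In this paper, we find the critical subsample size for a latent group. We use normal covariates and let the weight $p$ of one component vanish as a power of $n$. Let $\alpha$ be the tail index of the ratio of the rare density to the common density, and suppose that $np^{\min(\alpha,2)}$ grows polynomially. For $\alpha<2$, the single threshold $np$ of the labeled problem splits in two:

$$
\underbrace{np^{\alpha}}_{\text{best sequential scheme}}\ \ll\ np\ \ll\ \underbrace{np^{2-\alpha}}_{\text{best weighted estimator}} .
$$

These sizes hold up to factors $p^{o(1)}$, and the one on the right refers to the sandwich variance. A subsample can thus discard almost all members of the rare component and lose nothing about it. For $\alpha>2$, no polynomially smaller subsample drawn by a sequential scheme is lossless. In both cases we obtain the optimal convergence rate as a function of the subsample size.

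Our estimator maximizes the sampled conditional likelihood of Wang and Kim (2022), which extends the correction of Fithian and Hastie (2014). Wang and Kim proved that it is at least as efficient as weighting, under assumptions that give both estimators the same rate. Here the rates differ by a power of $p$. Our design samples inversely to a fitted density, an idea found in Palmer and Faloutsos (2000) and Shang et al. (2023). For full data, Gadat et al. (2020) obtained the rate $1/(p\sqrt n)$, up to logarithms, for a rare location shift. The full-data rate below is faster when $\alpha<2$. The special role of a finite second moment of the density ratio is known from testing and boundary problems (Cai et al., 2011; Battey et al., 2024). To our knowledge, the subsampling thresholds and rates are new.

Section 2 presents the model, the limits of weighted estimation and of general sequential schemes, and the two-step algorithm. Section 3 gives explicit examples, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

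## 2 Mixture Regression with a Rare Component and Subsampling Strategy

### 2.1 Finite Mixture of Gaussian Linear Regressions with a Rare Component

Let $x=(1,t^{\mathrm T})^{\mathrm T}\in\mathbb R^d$ with $d\ge2$, and write $z=(t^{\mathrm T},y)^{\mathrm T}$. Let $f_j(y|x)$ be the $N(x^{\mathrm T}\beta_j,\sigma_j^2)$ density. For a known $J\ge2$, the model is

$$
f(y|x;\theta)=\frac{f_c(y|x;\vartheta)+e^{\xi}f_J(y|x)}{1+e^{\xi}},\qquad f_c=\sum_{j<J}\omega_jf_j,\qquad \sum_{j<J}\omega_j=1. \tag{1}
$$

Here $\theta=(\vartheta,\eta)$. The vector $\vartheta$ holds the free parameters of the common components, and $\eta=(\xi,\beta_J,\sigma_J)$ describes the rare one. All of $\theta$ is unknown. We write $\theta_0=(\vartheta_0,\eta_0)$ for the true value and $p=e^{\xi_0}/(1+e^{\xi_0})$ for the true rare weight.

**Assumption 1.** *The points $z_1,\dots,z_n$ are independent and identically distributed, and $t$ has a fixed normal density $\varphi$ with positive definite covariance $\Sigma$. Also, $p\to0$ and $n=p^{-\tau+o(1)}$ for a constant $\tau>1$. The coordinates of $\theta_0$ other than $\xi_0$ are fixed or convergent.*

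**Assumption 2.** *The parameter space $\Theta_n$ is defined by the following constraints, for some $\nu>0$. The pairs $(\beta_j,\sigma_j)$ lie in a compact rectangle in $\mathbb R^d\times(0,\infty)$ and are at least $\nu$ apart, $\omega_j\ge\nu$ for $j<J$, and $-\log n\le\xi\le0$. The limiting true values satisfy the constraints on $\beta_j,\sigma_j,\omega_j$ strictly.*

Let $\beta_j^\circ$ be $\beta_j$ without its intercept. At the limiting true values, define

$$
Q_j(z)=\frac{t^{\mathrm T}\Sigma^{-1}t}{2}+\frac{(y-t^{\mathrm T}\beta_j^\circ)^2}{2\sigma_j^2},\qquad Q=\min_{j<J}Q_j,\qquad \kappa=\min_{z\ne0}\frac{Q_J(z)}{Q(z)},\qquad \alpha=\frac1{1-\kappa}. \tag{2}
$$

**Assumption 3.** *$\kappa<1$, so that $1<\alpha<\infty$.*

Assumption 2 keeps the likelihood bounded and the components identifiable. Assumption 3 holds whenever $\beta_J^\circ\ne\beta_j^\circ$ for all $j<J$, as one sees by taking a generic $t$ and $y=t^{\mathrm T}\beta_J^\circ$. The number $\alpha$ is the tail index of $f_J/f_c$. At the limiting values, its $s$th moment under $\varphi f_c$ is finite for $1\le s<\alpha$ and infinite for $s>\alpha$. We put $\bar\alpha=\min(\alpha,2)$.

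Let $\hat\theta=(\hat\vartheta,\hat\eta)$ be the full-data maximum likelihood estimator over $\Theta_n$. Let $\dot\ell$ be the score at $\theta_0$, let $M=E(\dot\ell\dot\ell^{\mathrm T})$, and let $\Gamma$ be the $\eta$-block of $M^{-1}$. We measure the expected subsample size $r\le n$ by the exponent $\gamma\ge0$ in

$$
r=np^{\gamma+o(1)} .
$$

A larger $\gamma$ means a smaller subsample.

### 2.2 Estimation and Subsampling Strategy

#### 2.2.1 Weighted Estimation

Suppose that $z_i$ is kept with probability $\pi(z_i)>0$, where $E\pi\le r/n$, and that its log-likelihood receives the weight $1/\pi(z_i)$. The sandwich variance of the resulting estimator is

$$
n^{-1}M^{-1}E(\dot\ell\dot\ell^{\mathrm T}/\pi)M^{-1}. \tag{3}
$$

This is the criterion that optimal subsampling minimizes. Let $V(\pi)$ be its $\eta$-block. In the next theorem $\pi$ may depend on $\theta_0$.

**Theorem 1.** *Under Assumptions 1–3, all eigenvalues of $\Gamma$ are $p^{-\bar\alpha+o(1)}$. For every unit vector $v$,*

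$$
\inf_{\pi}v^{\mathrm T}V(\pi)v=n^{-1}p^{-\mu_W(\gamma)+o(1)},\qquad \mu_W(\gamma)=\max\{\bar\alpha,\ \gamma+2\bar\alpha-2\}.
$$

*The ratio of this infimum to the full-data variance $v^{\mathrm T}\Gamma v/n$ tends to one if $\gamma<2-\bar\alpha$, and to infinity if $\gamma>2-\bar\alpha$.*

Uniform sampling has the exponent $\gamma+\bar\alpha$. When $\alpha\ge2$, optimal probabilities therefore gain no power of $p$ over uniform ones. Lee et al. (2023) sample with replacement, and the population version of their variance is (3) without the restriction $\pi\le1$. Our proof bounds that variance below by $r^{-1}p^{2-2\bar\alpha+o(1)}$ in every direction $v$.

#### 2.2.2 A Lower Bound for Sequential Schemes

A *sequential scheme* sees all covariates at the start and may use external randomization. At step $i$ it chooses a function $\pi_i:\mathbb R\to[0,1]$ from this information and from $(\delta_l,\delta_ly_l)_{l<i}$. It then sets $\delta_i=1$, and keeps $y_i$, with probability $\pi_i(y_i)$. Its *record* consists of the covariates, the randomization and all pairs $(\delta_i,\delta_iy_i)$.

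This class contains Poisson subsampling with a pilot and with any number of updates. Some restriction is needed, since a scheme that first reads every response could encode $\hat\theta$ in its choice of points. Define

$$
\mu(\gamma)=\begin{cases}\max\{\gamma,\ \alpha\}, & \alpha\le2,\\ \max\{\gamma,\ 2+\gamma(1-2/\alpha)\}, & \alpha>2.\end{cases} \tag{4}
$$

**Theorem 2.** *Let Assumptions 1–3 hold. Let $s_n\to0$ be positive with $s_n^2np^{\mu(\gamma)}\le p^{\epsilon}$ for some $\epsilon>0$. For a unit vector $v$, put $\eta'=\eta_0+s_nv$ and $\theta'=(\vartheta_0,\eta')$. For every sequential scheme with $E_{\theta_0}\sum_i\delta_i\le np^{\gamma+o(1)}$ and every function $T$ of its record,*

$$
P_{\theta_0}\big(|T-v^{\mathrm T}\eta_0|\ge s_n/2\big)+P_{\theta'}\big(|T-v^{\mathrm T}\eta'|\ge s_n/2\big)\ge1-o(1).
$$

#### 2.2.3 Two-step Algorithm

A small uniform pilot may contain no member of the rare component. The following algorithm does not need one.

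---

**Algorithm 1** Two-step algorithm.

1. From a uniform pilot sample, estimate the mean and covariance of $t$ and fit a mixture with $J-1$ components. Let $\tilde g(z)=\tilde\varphi(t)f_c(y|x;\tilde\vartheta)$ be the fitted joint density.
2. Choose $c$ so that $n\int\min(\tilde g,c)\,dz=r$. Keep each $z_i$ independently with probability $\pi(z_i)=\min\{1,c/\tilde g(z_i)\}$. Obtain $\breve\theta=(\breve\vartheta,\breve\eta)$ by maximizing over $\Theta_n$

$$
\ell^*(\theta)=\sum_{i=1}^n\delta_i\log q_\theta(z_i),\qquad q_\theta(z)=\frac{\pi(z)f(y|x;\theta)}{\int\pi(t,y')f(y'|x;\theta)\,dy'}. \tag{5}
$$

---

**Assumption 4.** *The pilot estimates are independent of the data. They are consistent for the mean and covariance of $t$ and, up to labels, for $\vartheta_0$.*

No rate is required. A pilot of any size $r_0\to\infty$, fitted by constrained maximum likelihood, is consistent by Wald's argument, because its distribution tends to a $(J-1)$-component model. The results below are conditional on the pilot. By the usual subsequence argument, we may treat the pilot values as a deterministic convergent sequence.

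Let $M_\pi=E(\delta\,\nabla\log q_{\theta}\,\nabla\log q_{\theta}^{\mathrm T})$ at $\theta_0$, and let $\Gamma_\pi$ be the $\eta$-block of $M_\pi^{-1}$.

**Theorem 3.** *Let Assumptions 1–4 hold, with $0<\gamma\le\alpha$ and $\tau>\mu(\gamma)$. Then Algorithm 1 keeps $np^{\gamma+o(1)}$ points on average, all eigenvalues of $\Gamma_\pi$ are $p^{-\mu(\gamma)+o(1)}$, and*

$$
\sqrt n\,\Gamma_\pi^{-1/2}(\breve\eta-\eta_0)\longrightarrow N(0,I)\quad\text{in distribution}.
$$

*If $\alpha\le2$, then also $\sqrt n\,\Gamma^{-1/2}(\hat\eta-\eta_0)\to N(0,I)$ in distribution.*

The two parameter sequences in Theorem 2 both satisfy our assumptions. Hence $\{np^{\mu(\gamma)}\}^{-1/2}$ is the optimal rate up to $p^{o(1)}$, and Algorithm 1 attains it without knowing $p$ or $\alpha$. For $\alpha<\gamma<\tau$, the optimal rate is attained by running the algorithm with exponent $\alpha$ on the first $np^{\gamma-\alpha}$ points. This last construction does use $p^\alpha$.

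When $\alpha<2$, much more than the rate is preserved.

**Theorem 4.** *Let Assumptions 1–4 hold, with $\alpha<2$, $\tau>\alpha$ and $0<\gamma<\alpha$. Then*

$$
\sqrt n\,\Gamma^{-1/2}(\breve\eta-\hat\eta)\longrightarrow0\quad\text{in probability},
$$

*although a member of the rare component is kept with probability at most $p^{\kappa\gamma-o(1)}$.*

**Corollary 1.** *Let Assumptions 1–4 hold with $\tau>\bar\alpha$. Suppose that either $\alpha\le2$ and $\gamma>\alpha$, or $\alpha>2$ and $\gamma>0$. Then there is a sequence $s_n$ to which Theorem 2 applies, while an estimator computed from the full data has error $O_P(s_np^{\epsilon})$, for some $\epsilon>0$, under both $\theta_0$ and $\theta'$.*

**Remark 1.** The proof of Theorem 3 shows that $-\nabla^2\ell^*(\breve\theta)$ estimates $nM_\pi$ with vanishing relative error, so it yields valid standard errors. It also gives $\breve\vartheta-\vartheta_0=O_P(r^{-1/2}p^{-o(1)})$. Losslessness concerns the rare component only.

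## 3 Examples

Let $J=2$, $A=\sigma_2^2/\sigma_1^2$ and $B=(\beta_2^\circ-\beta_1^\circ)^{\mathrm T}\Sigma(\beta_2^\circ-\beta_1^\circ)/\sigma_1^2$. Standardize $z$ so that it has identity covariance under the common component. After a rotation, its covariance under the rare component differs from the identity only in the block

$$
\begin{pmatrix}1&\sqrt B\\ \sqrt B&A+B\end{pmatrix}.
$$

Thus $\kappa=1/\lambda$ and $\alpha=\lambda/(\lambda-1)$, where $\lambda$ is the larger root of $\lambda^2-(1+A+B)\lambda+A=0$. In particular,

$$
\alpha<2\iff A+2B>2 .
$$

In words, some linear combination of the covariates and the response must have more than twice as much variance in the rare component as in the common one. The intercepts do not affect $\alpha$. Table 1 evaluates the theorems for two models with equal error variances.

**Table 1.** Exponent $\mu$ in the variance $n^{-1}p^{-\mu+o(1)}$ when $A=1$. The weighted columns use (3), and the columns for Algorithm 1 require $\tau>\mu$. The full-data exponents are $3/2$ and $2$.

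| | $B=4/3$, $\alpha=3/2$ | | | $B=1/6$, $\alpha=3$ | | |
|---|---|---|---|---|---|---|
| $\gamma$ | Uniform | Best weighted | Algorithm 1 | Uniform | Best weighted | Algorithm 1 |
| 1/4 | 7/4 | 3/2 | 3/2 | 9/4 | 9/4 | 25/12 |
| 1 | 5/2 | 2 | 3/2 | 3 | 3 | 7/3 |
| 4/3 | 17/6 | 7/3 | 3/2 | 10/3 | 10/3 | 22/9 |

For instance, take $\alpha=3/2$ and $p=n^{-1/2}$. The rare component has about $n^{1/2}$ members, and the two thresholds are $n^{1/4}$ and $n^{3/4}$. With $r=n^{1/3}$, Algorithm 1 reproduces the full-data estimator, whose variance is $n^{-1/4+o(1)}$. The smallest sandwich variance of a weighted estimator is then $n^{1/6+o(1)}$, which diverges.

The gap closes as the components separate. The slopes and covariates of Model 1 in Lee et al. (2023), with $\sigma_1^2=\sigma_2^2=2$, give $B=27$ and $\alpha\approx1.04$. Both thresholds are then close to the labeled threshold $np$.

## 4 Conclusion

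We determined how far the data can be reduced without losing information about a rare latent component. When $\alpha<2$, that information lies in about $np^\alpha$ extreme points, which can be found from the common components alone. The weighted estimator cannot fully exploit this. Its estimating equation balances the scores of those points against the scores of the bulk, and the bulk must then be sampled heavily.

Several questions remain. Our results identify powers of $p$. They do not decide losslessness at $\gamma=\alpha$ or $\alpha=2$, and the factors $p^{o(1)}$ may be large in finite samples, which we have not examined by simulation. We studied the global maximizer of (5), but not algorithms for finding it. Finally, the gain relies on the assumed tails, and it would be useful to know how much of it survives misspecification.

## Supplementary Material

### S.1 Notation and Lemmas

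Put $L=\log(1/p)$, $a=p^\gamma$, $b=p^{\mu(\gamma)}$ and $\rho=(b/a)^{1/2}$. Then $p\le\rho\le1$. The letter $C$ denotes a positive constant. The letter $G$ denotes a function $\exp\{\epsilon_n(L+\|z\|^2)\}$ with $\epsilon_n\to0$. Both may change from line to line.

We write $A\lesssim B$ if $A\le BG$ for all $z$ and all large $n$, and $A\simeq B$ if the reverse relation also holds. Arguments on which neither side depends are set to zero. Thus, for numbers and on sets where $\|z\|^2=O(L)$, the relation means $A\le Bp^{-o(1)}$. Polynomials of bounded degree with bounded coefficients are $\lesssim1$ in absolute value. A sequence is *polynomially small* if it is at most $p^\epsilon$ for some $\epsilon>0$.

At the true parameter, put

$$
g=\varphi f_c,\qquad k=\varphi f_J,\qquad m=(1-p)g+pk,\qquad w=pk/m .
$$

So $m$ is the density of $z$, and $w$ is the posterior probability of the rare component. Each normal log-density is a quadratic polynomial with convergent coefficients, and $\|z\|\le L^{-1/2}(L+\|z\|^2)$. Hence

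$$
g\simeq\tilde g\simeq e^{-Q},\qquad k\simeq e^{-Q_J},\qquad k\lesssim g^\kappa . \tag{6}
$$

Let $0\le\gamma\le\alpha$, with $\gamma>0$ if $\alpha>2$. Call $\pi$ a *$\gamma$-design* if $p^{\gamma+1}\le\pi\le1$ and $\pi\simeq\min(1,a/g)$. For small $c$, the integral $\int\min(\tilde g,c)\,dz$ lies between $c/C$ and $Cc\log^{d/2}(1/c)$. So Algorithm 1 has $c=p^{\gamma+o(1)}$ and uses a $\gamma$-design. For $\alpha\le2$, the choice $\pi\equiv1$ is a $0$-design, and it gives $\breve\theta=\hat\theta$.

Write $\bar\pi=E(\pi\mid x)$ and $\langle A\rangle=E(A\mid x,\delta=1)$. We use two rules.

**(R1)** Let $B\ge p^C$ be a number. If $A\lesssim B$ and $A\lesssim p^{-C}e^{-\|z\|^2/C}$, then $\int A\,dz\lesssim B$ and $\int A\,dy\lesssim B$. The same holds for functions of $t$ alone.

To see this, split the integral where the squared norm of the integration variable equals $KL$. The inner region has volume $p^{-o(1)}$, and the outer integral is $\lesssim B$ for a large constant $K$.

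**(R2)** For a $\gamma$-design, $\langle G\rangle\lesssim1$.

Indeed, for a small constant $c_0>0$, the bound $\bar\pi\ge p^{\gamma+1}$ gives $\langle e^{c_0y^2}\rangle\le Cp^{-\gamma-1}e^{C\|t\|^2}$. Jensen's inequality gives $\langle e^{\epsilon_ny^2}\rangle\le\langle e^{c_0y^2}\rangle^{\epsilon_n/c_0}\lesssim1$.

**Lemma 1.** *For every $\gamma\ge0$, $mw^2\lesssim(b/a)m+b$. For a $\gamma$-design,*

$$
\pi mw\lesssim pa^\kappa,\qquad \pi m\lesssim a,\qquad \pi mw^2\lesssim b .
$$

*Proof.* By (6), $w\lesssim pg^{-1/\alpha}$ and

$$
mw^2\lesssim\min\{pg^\kappa,\ p^2g^{2\kappa-1}\}. \tag{7}
$$

There are three cases.

- If $\gamma\ge\alpha$, then $b=a$, and the first claim follows from $w\le1$.
- If $\gamma<\alpha\le2$, take the geometric mean of the two terms in (7) with weights $2-\alpha$ and $\alpha-1$. It equals $p^\alpha=b$.
- If $\gamma<\alpha$ and $\alpha>2$, then $b=p^2a^{2\kappa-1}$ and $2\kappa>1$. Where $g\ge a$ we have $w^2\lesssim p^2a^{-2/\alpha}=b/a$. Where $g<a$, (7) gives $mw^2\lesssim b$.

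For a $\gamma$-design, $\pi mw=\pi pk\lesssim p\min(1,a/g)g^\kappa\le pa^\kappa$, and $pa^\kappa\le a$ because $\gamma\le\alpha$. Together with $\pi g\lesssim a$, this gives $\pi m\lesssim a$. The last bound now follows from the first claim. ∎

**Lemma 2.** *Let the pairs $(\beta_j,\sigma_j)$ be distinct. If $\sum_jP_j(z)f_j(y|x)=0$ on an open set, with polynomials $P_j$, then every $P_j$ is zero. Consequently, if all $\omega_j>0$, the entries of $f_c$, $\nabla_\vartheta f_c$, $f_J$ and $\nabla_{\beta_J,\sigma_J}f_J$ are linearly independent.*

*Proof.* By analyticity the identity holds everywhere. For almost every $t$, the pairs $(\sigma_j,x^{\mathrm T}\beta_j)$ are distinct. Among the terms with $P_j(t,\cdot)\ne0$, the one with the lexicographically largest pair would dominate as $y\to\infty$. So there are no such terms.

For the second claim, let $\varepsilon_j=(y-x^{\mathrm T}\beta_j)/\sigma_j$. The entries of $1$, $x\varepsilon_j$ and $\varepsilon_j^2-1$ are linearly independent polynomials. Also, $f_c$ is not a combination of the differences $f_j-f_{J-1}$, since these integrate to zero. ∎

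Write $F_\theta=f_c+e^\xi f_J$, so that $q_\theta=\pi F_\theta/\int\pi F_\theta\,dy$. Define

$$
H^2(\theta)=\int\pi m\,\big\{(q_\theta/q_{\theta_0})^{1/2}-1\big\}^2dz .
$$

The next lemma is the main step. It reads the common parameters from the center of the distribution, and the rare parameters from one unit cube far in the tail.

**Lemma 3.** *Consider a $\gamma$-design and a sequence $\theta'\in\Theta_n$ with $H^2(\theta')\le bh^2$, where $h>0$ is polynomially small. After relabeling the common components, $\Delta_1=\vartheta'-\vartheta_0$ and $\Delta_2=\eta'-\eta_0$ satisfy $\|\Delta_1\|\lesssim\rho h$ and $\|\Delta_2\|\lesssim h$.*

*Proof.* Primes denote evaluation at $\theta'$, and unprimed functions are evaluated at $\theta_0$. Put $R=(F'/F)^{1/2}$. Then $(q_{\theta'}/q_{\theta_0})^{1/2}=\chi(t)R(z)$ for some function $\chi>0$. Note that $\|\Delta_2\|=O(\log n)\lesssim1$.

*Step 1: the center.* On $[0,1]^d$ we have $\pi m\gtrsim a$, so the integral of $(\chi R-1)^2$ over this cube is $\lesssim\rho^2h^2$. There $F$ and $R$ are bounded above and away from zero. For fixed $t$ it follows that

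$$
|R^2(y_1)-R^2(y_2)|\le C\{|\chi R(y_1)-1|+|\chi R(y_2)-1|\}.
$$

Indeed, if $\chi\sup R\le1/2$, the sum in braces is at least one, and otherwise $\chi$ is bounded away from zero. Put $[A,B](t,y_1,y_2)=A(t,y_1)B(t,y_2)-A(t,y_2)B(t,y_1)$. In $L^2([0,1]^{d+1})$ we obtain

$$
\|[F',F]\|\lesssim\rho h. \tag{8}
$$

Take any subsequence along which $(\vartheta',e^{\xi'},\beta_J',\sigma_J')$ converges. Let $F^*$ be the limit of $F'$, and let $f_c^\infty$ be the limit of $F$. By (8) and analyticity, $[F^*,f_c^\infty]=0$ everywhere. Integrating over $y_2$ shows that $F^*$ is a constant multiple of $f_c^\infty$. By Lemma 2, $F^*$ has exactly the $J-1$ components of $f_c^\infty$. Its $J$ components are distinct and the first $J-1$ have positive weights, so the last has weight zero. Therefore $\Delta_1\to0$ after relabeling.

On the cube,

$$
F'-F=\Delta_1^{\mathrm T}\nabla_\vartheta f_c+(e^{\xi'}-e^{\xi_0})f_J'+O(\|\Delta_1\|^2+p\|\Delta_2\|).
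$$

We claim that $\|[v_1^{\mathrm T}\nabla_\vartheta f_c+v_0f_J',F]\|\ge(\|v_1\|+|v_0|)/C$ for large $n$. Otherwise we could pass to a limit and integrate over $y_2$. This would give $v_1^{\mathrm T}\nabla_\vartheta f_c^\infty+v_0f_J^*=v_0f_c^\infty$ with $(v_1,v_0)\ne0$. The component $f_J^*$ differs from the common ones by Assumption 2, so this contradicts Lemma 2. Since $[F'-F,F]=[F',F]$, (8) yields

$$
\|\Delta_1\|+|e^{\xi'}-e^{\xi_0}|\lesssim\rho h+p\|\Delta_2\|. \tag{9}
$$

*Step 2: the tail.* Let $\gamma_*=\alpha$ if $\alpha\le2$, and $\gamma_*=\gamma$ otherwise. Put $w_*=p^{1-\gamma_*/\alpha}$. Then $\gamma_*>0$, $\gamma_*\ge\gamma$, $b=p^{\gamma_*}w_*^2$ and $\rho\le w_*\le1$.

By (2) and homogeneity, there is a point $z^*$ with $Q(z^*)=\gamma_*L$ and $Q_J(z^*)=\kappa\gamma_*L$. Let $B$ be the unit cube centered at $z^*$, let $T$ be its projection on the $t$ coordinates, and let

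$$
B'=\{z:\ t\in T,\ |y-x^{\mathrm T}\beta_1|\le1/2\}.
$$

On both sets $\|z\|^2=O(L)$. On $B$, (6) gives $g\simeq p^{\gamma_*}$, $e^{\xi_0}f_J\simeq w_*f_c$ and $F\simeq f_c$. Since $f_c$ is bounded, $\varphi\gtrsim p^{\gamma_*}$ on $T$. On $B'$ we have $f_c\ge1/C$, and hence $g\gtrsim p^{\gamma_*}$. So $\pi m\gtrsim\min(g,a)\gtrsim p^{\gamma_*}$ on both sets.

Put $\varepsilon=w_*h+p\|\Delta_2\|$, which is polynomially small. The hypothesis on $H^2$ gives

$$
\int_{B\cup B'}(\chi R-1)^2dz\lesssim w_*^2h^2\le\varepsilon^2. \tag{10}
$$

We have $\|\nabla_\vartheta\log f_c\|\le C(1+\|z\|^2)$. Together with (9), this gives $|f_c'/f_c-1|\lesssim\varepsilon$ on $B\cup B'$. Also by (9), $|e^{\xi'}f_J'-e^{\xi_0}f_J|\lesssim\varepsilon$. Hence $|R-1|\lesssim\varepsilon$ on $B'$, and (10) gives $\int_T(\chi-1)^2dt\lesssim\varepsilon^2$.

By this bound, (10) and Markov's inequality, there is a set $B''\subset B$ of measure at least $1/2$ on which $|\chi-1|+|\chi R-1|\lesssim\varepsilon$. On $B''$ we therefore have $|R^2-1|\lesssim\varepsilon$ and

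$$
|e^{\xi'}f_J'-e^{\xi_0}f_J|\le F|R^2-1|+|f_c'-f_c|\lesssim\varepsilon f_c .
$$

Divide by $e^{\xi_0}f_J\simeq w_*f_c$. The quantity $\varepsilon/w_*=h+p^{\gamma_*/\alpha}\|\Delta_2\|$ is polynomially small. So the quadratic polynomial $\Psi=\log\{e^{\xi'}f_J'/(e^{\xi_0}f_J)\}$ satisfies $|\Psi|\lesssim\varepsilon/w_*$ on $B''$.

The Remez inequality of Brudnyi and Ganzburg (1973) states that a polynomial of degree two on a convex body $B\subset\mathbb R^d$ satisfies $\sup_B|\Psi|\le(4d|B|/|B''|)^2\sup_{B''}|\Psi|$ for any subset $B''$ of positive measure. Thus the coefficients of $\Psi$ expanded at $z^*$ are $\lesssim\varepsilon/w_*$. Expanding at the origin instead costs a factor $O(L)$.

The coefficient of $y^2$ is $(\sigma_J^{-2}-\sigma_J'^{-2})/2$, and the coefficient of $yx$ is $\beta_J'/\sigma_J'^2-\beta_J/\sigma_J^2$. These control $\sigma_J'-\sigma_J$ and $\beta_J'-\beta_J$, and the constant term then controls $\xi'-\xi_0$. We obtain

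$$
\|\Delta_2\|\lesssim h+p^{\gamma_*/\alpha}\|\Delta_2\|,
$$

so $\|\Delta_2\|\lesssim h$. Finally, (9) and $p\le\rho$ give $\|\Delta_1\|\lesssim\rho h$. ∎

Introduce local coordinates $\theta(u)=\theta_0+(\rho u_1,u_2)$, and write $F_u$ and $q_u$ for the corresponding functions. Put

$$
S=\delta\,\nabla_u\log q_u|_{u=0},\qquad \mathcal J=E(SS^{\mathrm T}),\qquad \Omega=\rho+w+\langle(\rho+w)^2\rangle^{1/2}\le4 .
$$

Then $\Gamma_\pi$ is the $u_2$-block of $\mathcal J^{-1}$.

**Lemma 4.** *For a $\gamma$-design, $E(\delta\Omega^2G)\lesssim b$. For each $\epsilon>0$ and each multi-index $j\ne0$, uniformly in $\|u\|\le p^\epsilon$,*

$$
q_u\simeq q_0,\qquad |\partial^jq_u|\lesssim\Omega q_0,\qquad |\partial^j\log q_u|\lesssim\Omega .
$$

*All eigenvalues of $\mathcal J$ are $bp^{o(1)}$.*

*Proof.* Lemma 1 gives $\pi m(\rho+w)^2\lesssim b$. Also $E\{\delta\langle(\rho+w)^2\rangle G\}=E\{\delta(\rho+w)^2\langle G\rangle\}$. The first claim follows from (R1) and (R2).

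Derivatives of normal densities are polynomial multiples of those densities. Hence $F_u\simeq F_0$ and $|\partial^jF_u|\lesssim(\rho+w)F_0$. Put $Z_u=\int\pi F_u\,dy$. Then $Z_u/Z_0=\langle F_u/F_0\rangle$, so $Z_u\simeq Z_0$ by (R2) and Jensen's inequality. By the Cauchy–Schwarz inequality,

$$
|\partial^jZ_u|/Z_0\le\langle(\rho+w)G\rangle\lesssim\langle(\rho+w)^2\rangle^{1/2}.
$$

The derivative bounds follow from the chain rule and $\Omega\le4$. They imply $\|\mathcal J\|\lesssim b$.

Let $\lambda$ be the smallest eigenvalue of $\mathcal J$, with unit eigenvector $v$. For fixed $n$, dominated convergence gives $H^2(\theta(sv))/s^2\to\lambda/4$ as $s\to0$. Choose $s=s_n\le p$ so small that $\theta(sv)\in\Theta_n$ and $H^2(\theta(sv))\le s^2(\lambda+bp)$. Apply Lemma 3 with $h^2=s^2(\lambda+bp)/b$, noting that no relabeling is needed. It gives $s\lesssim h$, and hence $\lambda\gtrsim b$. ∎

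Below, $s_J=\nabla_\eta\log(e^\xi f_J)$, which is a polynomial in $z$, and $e_1$ is the unit vector of the coordinate $\xi$. At $\theta_0$ we have $\|\dot\ell_\vartheta\|\lesssim1$ and $\dot\ell_\eta=ws_J-pe_1$.

### S.2 Proof of Theorem 1

The entries of $f\dot\ell$ are $(1-p)\nabla_\vartheta f_c$, $p(1-p)(f_J-f_c)$ and $p\nabla_{\beta_J,\sigma_J}f_J$. By Lemma 2, continuity and the equivalence of norms in finite dimension,

$$
E|\lambda^{\mathrm T}\dot\ell|\ge(\|\lambda_1\|+p\|\lambda_2\|)/C\qquad\text{for all }\lambda=(\lambda_1,\lambda_2). \tag{11}
$$

Thus $M\succeq C^{-1}\operatorname{diag}(I,p^2I)$, and $\|\Gamma\|\le Cp^{-2}$. If $\alpha\le2$, Lemma 4 with $\pi\equiv1$ gives $\|\Gamma\|\lesssim p^{-\alpha}$. In the other direction, Lemma 1 with $\gamma=0$ and (R1) give $\|M_{\eta\eta}\|\lesssim p^{\bar\alpha}$, and $\Gamma\succeq M_{\eta\eta}^{-1}$. This proves the claim about $\Gamma$.

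Put $\lambda=M^{-1}(0,v)$ and $\phi=\lambda^{\mathrm T}\dot\ell$. Then $nv^{\mathrm T}V(\pi)v=E(\phi^2/\pi)$ and $E\phi^2=v^{\mathrm T}\Gamma v$. Since $\lambda_2=\Gamma v$, we have $\|\lambda_2\|\simeq p^{-\bar\alpha}$. By $\pi\le1$, the Cauchy–Schwarz inequality and (11),

$$
E(\phi^2/\pi)\ge\max\{E\phi^2,\ (E|\phi|)^2/E\pi\}\gtrsim\max\{p^{-\bar\alpha},\ p^{2-2\bar\alpha-\gamma}\}.
$$

The second bound does not use $\pi\le1$.

For the converse, $mw=pk$ implies $E\{(w+p)G\}\lesssim p$, so $\|M_{\vartheta\eta}\|\lesssim p$. Hence $\lambda_1=-M_{\vartheta\vartheta}^{-1}M_{\vartheta\eta}\lambda_2$ has norm $\lesssim p^{1-\bar\alpha}$, and $|\phi|\lesssim p^{-\bar\alpha}(w+p)$. Take $\pi=\min\{1,\,r(w+p)/(2np)\}$. Since $Ew=p$, we have $E\pi\le r/n$. Moreover,

$$
E(\phi^2/\pi)-E\phi^2\le\frac{2np}{r}E\frac{\phi^2}{w+p}\lesssim p^{2-2\bar\alpha-\gamma}.
$$

The remaining claims follow from these two displays. ∎

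### S.3 Proof of Theorem 2

Let $f$ and $f'$ be the conditional densities under $\theta_0$ and $\theta'$, and put $\psi=(f-f')^2/(ff')$. Along the segment from $\theta_0$ to $\theta'$, each component density and each weight is $\simeq$ its value at $\theta_0$. The formula for $\dot\ell_\eta$ therefore gives $\psi\lesssim s_n^2(w+p)^2$. By Lemma 1 and $p^2\le b/a$,

$$
\psi m\lesssim s_n^2\{(b/a)m+b\}.
$$

Use this bound where $\|z\|^2\le KL$, and use $\psi m\lesssim s_n^2m$ elsewhere, with $K$ large. We obtain a number $\Lambda$ and a function $\psi_1\ge0$ such that

$$
\psi\le\Lambda+\psi_1,\qquad \Lambda\lesssim s_n^2b/a,\qquad \int\psi_1m\,dz\lesssim s_n^2b. \tag{12}
$$

Condition on the covariates, the randomization and the first $i-1$ steps. Put $\bar\pi_i=\int\pi_if\,dy$ and $\bar\pi_i'=\int\pi_if'\,dy$. Let $D_i$ be the chi-square divergence of the law of $(\delta_i,\delta_iy_i)$ under $\theta_0$ from its law under $\theta'$.

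If $\bar\pi_i'\le1/2$, the Cauchy–Schwarz inequality gives

$$
D_i=\int\pi_i\psi f\,dy+\frac{\{\int\pi_i(f-f')\,dy\}^2}{1-\bar\pi_i'}\le2\int\pi_i\psi f\,dy .
$$

If $\bar\pi_i'>1/2$, then $\bar\pi_i\ge1/4$ for large $n$, because $f$ and $f'$ are within $O(p)$ in total variation. In that case data processing gives $D_i\le\int\psi f\,dy$. In both cases,

$$
D_i\le4\Lambda\bar\pi_i+2\int\psi_1f\,dy .
$$

The Kullback–Leibler divergence is at most the chi-square divergence. By the chain rule and (12), the Kullback–Leibler divergence between the two laws of the record is at most

$$
4\Lambda\,E_{\theta_0}\sum_i\delta_i+2n\int\psi_1m\,dz\lesssim s_n^2nb\le p^\epsilon .
$$

By Pinsker's inequality, their total variation distance tends to zero. The events $|T-v^{\mathrm T}\eta_0|<s_n/2$ and $|T-v^{\mathrm T}\eta'|<s_n/2$ are disjoint, and the theorem follows. ∎

### S.4 Proof of Theorem 3

We treat any $\gamma$-design with $\tau>\mu(\gamma)$. This includes $\pi\equiv1$ when $\alpha\le2$. Lemma 1 and (R1) give $E\pi\lesssim a$, and $\pi\gtrsim a$ gives the reverse bound. Lemma 4 gives the eigenvalues of $\Gamma_\pi$. Put $\epsilon=\{\tau-\mu(\gamma)\}/4$, so that $nb=p^{-4\epsilon+o(1)}$. Let $U=\{u:\|u\|\le p^\epsilon\}$.

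*Step 1: localization.* We use the standard Hellinger argument (e.g., Wong and Shen, 1995). On the convex hull of $\Theta_n$ we have $\|\nabla_\theta\log F_\theta\|\le C(1+\|z\|^2)$. Since $\pi\ge p^{\gamma+1}$, it follows that $\|\nabla_\theta\log q_\theta\|\le n^C(1+\|z\|^2)$. So, with probability tending to one, $\ell^*$ is Lipschitz with constant $n^{C_1}$ for some $C_1\ge2$.

Take a net in $\Theta_n$ with mesh $n^{-C_1}$ and at most $n^{C_2}$ points. The net point $\theta'$ nearest to $\breve\theta$ satisfies $\ell^*(\theta')\ge\ell^*(\theta_0)-1$. For each fixed $\theta$,

$$
E\exp[\{\ell^*(\theta)-\ell^*(\theta_0)\}/2]=\{1-H^2(\theta)/2\}^n .
$$

By Markov's inequality and a union bound, $H^2(\theta')\le2(C_2+1)n^{-1}\log n$ with probability tending to one. Lemma 3 holds for every sequence, so it holds uniformly over the net points satisfying this bound. It shows that the local coordinate $\breve u$ of $\breve\theta$ has norm at most $(nb)^{-1/2}p^{-o(1)}$ after relabeling. Thus, with probability tending to one, $\breve u\in U$ and $\breve\theta$ is interior to $\Theta_n$.

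*Step 2: the Hessian.* Let $\mathcal H(u)=\sum_i\delta_i\nabla^2\log q_u(z_i)$. Since $\int\nabla^2q_u\,dy=0$,

$$
\int q_0\nabla^2\log q_u\,dy=\int(q_0-q_u)\frac{\nabla^2q_u}{q_u}\,dy-\int q_0\,\nabla\log q_u\,\nabla\log q_u^{\mathrm T}\,dy .
$$

By Lemma 4, the first integrand has norm $\lesssim\|u\|\Omega^2q_0$. So does the change in the second integrand when $u$ is replaced by $0$. Multiply by $\varphi\bar\pi$ and integrate over $t$, using $\varphi\bar\pi q_0=\pi m$. This gives

$$
\sup_U\|E\mathcal H(u)+n\mathcal J\|\lesssim nbp^\epsilon .
$$

Let $X(u)$ be an entry of $\mathcal H(u)-E\mathcal H(u)$. Sobolev's inequality, rescaled to a ball of radius at most one, states that

$$
\sup_UX^2\le C\sum_{|j|\le K}\frac1{|U|}\int_U(\partial^jX)^2du
$$

for an integer $K>\dim(\theta)/2$. By independence and Lemma 4, $E(\partial^jX)^2\lesssim nb$. Hence $E\sup_UX^2\lesssim nb$, and

$$
\sup_U\|\mathcal H(u)+n\mathcal J\|=O_P(nbp^{\epsilon/2}). \tag{13}
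$$

*Step 3: the limit.* The score vanishes at $\breve u$, and $\|\sum_iS_i\|=O_P\{(nb)^{1/2}p^{-o(1)}\}$. Taylor's formula, (13) and the eigenvalue bound of Lemma 4 give

$$
\breve u=(n\mathcal J)^{-1}\sum_{i=1}^nS_i+O_P\{(nb)^{-1/2}p^{\epsilon/3}\}. \tag{14}
$$

The vectors $Y_i=\Gamma_\pi^{-1/2}(\mathcal J^{-1}S_i)_2$ are independent, with mean zero and identity covariance. They satisfy $\|Y_i\|\lesssim b^{-1/2}\delta_i\Omega$. Hence $n^{-1/2}E\|Y_i\|^3\lesssim(nb)^{-1/2}$, which is polynomially small. Lyapunov's theorem and (14) complete the proof. Remark 1 follows from (13) and (14). ∎

### S.5 Proofs of Theorem 4 and Corollary 1

In Theorem 4, $b=p^\alpha$ for both Algorithm 1 and the full data. Mark their quantities by the superscripts $\pi$ and $1$. Put

$$
\zeta=(2-\alpha)(1-\gamma/\alpha)>0,\qquad\text{so that}\qquad p^2a^{2\kappa-1}=bp^\zeta .
$$

Note that $2\kappa-1<0$.

We first show that the information matrices are nearly block diagonal. We have $S_2^\pi=\delta(ws_J-\langle ws_J\rangle)$. Also $\|S_1^\pi\|\lesssim\rho$, and $S_1^\pi$ has conditional mean zero given $x$ and $\delta$. By Lemma 1 and (R1),

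$$
\|\mathcal J_{12}^\pi\|=\|E(S_1^\pi ws_J^{\mathrm T})\|\lesssim\rho pa^\kappa=bp^{\zeta/2}.
$$

The same calculation with $a=1$ gives $\|\mathcal J_{12}^1\|\lesssim bp^{(2-\alpha)/2}\le bp^{\zeta/2}$. By Lemma 4 and (14), there is an $\epsilon'>0$ such that

$$
\breve\eta-\eta_0=(n\mathcal J_{22}^\pi)^{-1}\sum_iS_{2i}^\pi+O_P\{(nb)^{-1/2}p^{\epsilon'}\}, \tag{15}
$$

and the same expansion holds for $\hat\eta$ with the superscript $1$.

Next we compare the scores. Their difference is

$$
S_2^1-S_2^\pi=(1-\delta)ws_J+\delta\langle ws_J\rangle-pe_1 .
$$

We bound the second moment of each term.

For the first term, $\pi<1$ implies $\tilde g>c$ and hence $g\gtrsim a$. There (7) gives $mw^2\lesssim bp^\zeta$. By (R1), the second moment is $\lesssim bp^\zeta$.

For the second term, put $D(t)=\int\pi pk\|s_J\|\,dy$. The second moment is at most $\int D^2/(\varphi\bar\pi)\,dt$. By Lemma 1 and (R1), $D\lesssim pa^\kappa$, and directly $D\lesssim p\varphi$. Integrating $\pi m$ over $|y-x^{\mathrm T}\beta_1|\le1/2$ gives $\varphi\bar\pi\gtrsim\min(\varphi,a)$. Therefore

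$$
\frac{D^2}{\varphi\bar\pi}\lesssim\begin{cases}p^2a^{2\kappa-1},&\varphi\ge a,\\ p^2\varphi,&\varphi<a.\end{cases}
$$

Both bounds are at most $bp^\zeta$. The integrand is also $\lesssim p^{-C}\varphi$, so (R1) shows that the integral is $\lesssim bp^\zeta$.

For the third term, $p^2\le bp^\zeta$.

Thus $E\|S_2^1-S_2^\pi\|^2\lesssim bp^\zeta$. By the Cauchy–Schwarz inequality, $\|\mathcal J_{22}^1-\mathcal J_{22}^\pi\|\lesssim bp^{\zeta/2}$. Both scores have mean zero, so subtracting the two expansions (15) gives

$$
\breve\eta-\hat\eta=O_P\{(nb)^{-1/2}p^{\epsilon''}\}
$$

for some $\epsilon''>0$. Since $\|\Gamma^{-1/2}\|\lesssim b^{1/2}$, the first claim follows. A member of the rare component is kept with probability $\int\pi k\,dz\lesssim a^\kappa$, by Lemma 1 and (R1). This proves Theorem 4.

In Corollary 1, the hypotheses imply $\mu(\gamma)>\bar\alpha=\mu(0)$. By continuity, there is a $\gamma'\in(0,\alpha]$ with $\mu(\gamma')<\min\{\tau,\mu(\gamma)\}$. For small $\epsilon>0$, Theorem 2 applies to $s_n=\{np^{\mu(\gamma')}\}^{-1/2}p^{-2\epsilon}$. By Theorem 3, Algorithm 1 with exponent $\gamma'$ has error $O_P(s_np^\epsilon)$ under both $\theta_0$ and $\theta'$. ∎
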